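\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathrm{T}}

\begin{document}

\title[Exact Berry--Esseen rates for positive random matrices]
{Exact Berry--Esseen rates for the norm, entries and spectral radius of products of positive random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the product $G_n=g_n\cdots g_1$ of i.i.d.\ non-negative $d\times d$ matrices satisfying the allowability and positivity conditions. We show that $\log\|G_n\|$ obeys the central limit theorem at scale $\sqrt n$ if and only if $Z=\log\|G_{2^d-1}\|$ has a second moment. When the limit is non-degenerate and $\log^+\|g_1\|$ has a third moment, we find the order of the error, up to $O(n^{-1/2})$, for the norm, the spectral radius and the worst entry. In this setting the rate $n^{-1/2}$ holds for the norm, or for the spectral radius, if and only if $\E|Z|^3<\infty$. It holds for all entries if and only if, in addition, the logarithms of the row and column sums of $g_1$ are integrable. The length $2^d-1$ cannot be reduced: for every $d\ge2$ there are laws for which $\log\|G_k\|$ is bounded for all $k\le 2^d-2$ while the Berry--Esseen bound, or even the central limit theorem, fails.
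\end{abstract}

\subjclass[2020]{Primary 60F05, 60B20; Secondary 60F10, 15B48.}
\keywords{Berry--Esseen bound; Lower bounds; Products of random matrices; Entries; Spectral radius; Matrix mortality}

\maketitle

\section{Introduction}

Let $d\ge2$, and let $g_1,g_2,\dots$ be independent $d\times d$ matrices with non-negative entries and common law $\mu$. We suppose throughout that $g_1$ is almost surely \emph{allowable}, meaning that it has no zero row and no zero column. We also suppose that, for some $n$, the product $G_n=g_n\cdots g_1$ is strictly positive with positive probability. Furstenberg and Kesten \cite{FK} proved that $n^{-1}\log\|G_n\|$ converges almost surely to the upper Lyapunov exponent $\lambda$ when $\E\log^+\|g_1\|<\infty$. For matrices with comparable entries, under a moment condition, they also obtained the central limit theorem
\begin{equation}\label{clt}
\frac{\log\|G_n\|-n\lambda}{\sqrt n}\longrightarrow \mathcal N(0,\sigma^2)\quad\text{in law.}
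\end{equation}
Hennion \cite{Hen} proved \eqref{clt} under the condition $\E\log^2N(g_1)<\infty$. Here $N(g)=\max\{\|g\|,\iota(g)^{-1}\}$, and $\iota(g)$ is the smallest column sum of $g$.

Xiao, Grama and Liu \cite{XGL} studied the speed of convergence for the norm, the entries $G_n^{i,j}$ and the spectral radius $\rho(G_n)$. They assumed $\sigma>0$ and an exponential moment of $\log N(g_1)$, and obtained the rate $n^{-1/2}$ for the norm. For the entries and the spectral radius they obtained $n^{-1/2}$ when the entries within each column of $g_1$ are uniformly comparable, and $n^{-1/2}\log n$ under harmonic moment and non-arithmeticity conditions. They asked whether the logarithm can be removed and whether polynomial moments suffice. Under the column condition, they later reduced the moment assumption to a third moment of $\log\|g_1\|$ \cite{XGL2}.

Cuny, Dedecker and Merlev\`ede \cite{CDM} proved the rate $n^{1-p/2}$ for the norm when $\E\log^pN(g_1)<\infty$, $2<p\le3$. Under an additional integrability condition they obtained the same rate for the entries and the spectral radius (their Theorem 8.9, as described in \cite{CSXZ}). These are all sufficient conditions. The goal of this paper is to find out how far they can be weakened, by proving upper and lower bounds that match for each individual law $\mu$.

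It turns out that the rate is governed by two random variables:
\begin{equation}\label{ZW}
Z=\log\|G_{2^d-1}\|,\qquad
W=\log\frac{\|g_1\|}{\min\{\iota(g_1),\iota(g_1^{\TT})\}}.
\end{equation}
The central limit theorem holds exactly when $\E Z^2<\infty$. Suppose that this is the case, that $\sigma>0$ and that $\E(\log^+\|g_1\|)^3<\infty$. We prove that the Kolmogorov distance $\Delta_n$ to the normal law satisfies
\begin{equation}\label{intro-rate}
\Delta_n+\frac1{\sqrt n}\ \asymp\ \E\Big[Z^2\min\Big\{1,\frac{|Z|}{\sqrt n}\Big\}\Big]+\frac1{\sqrt n},
\end{equation}
both for the norm and for the spectral radius. For the worst entry, \eqref{intro-rate} holds with $\E\min\{1,W/\sqrt n\}$ added on the right; see Theorems \ref{T-upper} and \ref{T-lower}. Thus the spectral radius needs no more than the norm, and the entries need exactly one moment of $W$ in addition. The third moment of $\log N(g_1)$ is not necessary. For instance, if $\log\|g_1\|$ has a third moment, then $\E W^{3/2}<\infty$ gives the rate $n^{-1/2}$ for all three quantities, and the exponent $3/2$ is sharp.

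The length $2^d-1$ in \eqref{ZW} is optimal in every dimension. In Theorem \ref{T-example} we construct laws for which the logarithmic norm of every shorter product is bounded, and yet the rate is slower than $n^{-1/2}$, or \eqref{clt} fails altogether. For the moderate deviation results of \cite{XGL} the situation is different: Proposition \ref{P-mdp} shows that they do not follow even from the finiteness of $\E\|G_k\|^s$ for all $k$ and all real $s$.

The number $2^d-1$ comes from automata theory. If some product of given non-negative matrices vanishes, then so does one with at most $2^d-1$ factors, and this bound is attained; see Ryzhikov \cite{Ryz} and the references there. We prove a quantitative form of this fact (Lemma \ref{L-short}). It shows that $Z$ has the same truncated moments, up to constants, as the logarithmic norm of a product stopped at a well-conditioned block. Such stopping times are standard for positive matrices \cite{HH08,CDM}, and so is the perturbation method for transfer operators \cite{HH01,HH08}. Under our assumptions we know only that the perturbed operator is continuous in its parameter, so we expand its eigenvalue by optional stopping. The lower bound for the norm then follows the leading term method for independent sums \cite{Hall}, where the first characterization of the rate is due to Ibragimov \cite{Ibr}.

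We end with two related results for strongly irreducible and proximal products of invertible matrices. Cai, Shao, Xiao and Zhang \cite{CSXZ} recently obtained the rate $n^{-1/2}$ for the norm under a third moment. P\'eneau \cite{Pen} found a gain of moments for $\sum_k\log\|g_k\|-\log\|G_n\|$, which is of the same nature as the one behind the exponent $3/2$ above.

\section{Main results}

\subsection{Notation and conditions}

We use the norms $|x|=\sum_i|x_i|$ and $\|g\|=\sum_{i,j}|g^{i,j}|$. Another choice changes the logarithms by bounded amounts and does not affect the results. Let $\Sp=\{x\ge0:|x|=1\}$, with Hennion's metric
\[
\dd(x,y)=\frac{1-\ell(x,y)\ell(y,x)}{1+\ell(x,y)\ell(y,x)}\in[0,1],\qquad
\ell(x,y)=\max\{t\ge0: ty\le x\}.
\]
Fix $\gamma\in(0,1]$. We write $\mathcal B_\gamma$ for the space of complex functions on $\Sp$ that are $\gamma$-H\"older for $\dd$. Its norm is $\|\varphi\|_\gamma=\|\varphi\|_\infty+[\varphi]_\gamma$, where $[\varphi]_\gamma$ is the H\"older constant. For allowable $g$, put $g\cdot x=gx/|gx|$ and
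\[
W_c(g)=\log\frac{\|g\|}{\iota(g)},\qquad W_r(g)=\log\frac{\|g\|}{\iota(g^{\TT})}.
\]
Throughout the paper,
\[
m=2^d-1,\qquad Z=\log\|G_m\|,\qquad W=\max\{W_c(g_1),W_r(g_1)\}.
\]
The letter $F$ denotes the norm $\|\cdot\|$, the spectral radius $\rho$, or a \emph{coefficient} $g\mapsto\langle f,gv\rangle$ with $f,v\in\Sp$. The entries $F_{ij}(g)=g^{i,j}$ are coefficients. Each such $F$ is positively homogeneous, non-decreasing in the entries, and at most $\|\cdot\|$. We set $\log0=-\infty$.

We use the following conditions.

\smallskip
\noindent\textbf{A1.} \emph{The matrix $g_1$ is almost surely allowable, and there is $r\ge1$ such that, with positive probability, all entries of $G_r$ are strictly positive.}

\smallskip
\noindent\textbf{A2.} \emph{$\E Z^2<\infty$, and the variance $\sigma^2$ given by Theorem \ref{T-clt} is positive.}

\smallskip
\noindent\textbf{A3.} \emph{$\E(\log^+\|g_1\|)^3<\infty$.}

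\smallskip
Under \textbf{A1}, the Markov chain $X_n^x=G_n\cdot x$ has a unique stationary probability measure $\nu$ on $\Sp$; see \cite{HH08,CDM}. Condition \textbf{A3} is needed only for the lower bounds.

\subsection{Berry--Esseen bounds}

We first identify the laws for which there is a normal limit.

\begin{theorem}\label{T-clt}
Assume \textbf{A1}. If $\E Z^2<\infty$, then $\lambda$ is finite and there is $\sigma^2\in[0,\infty)$ such that $(\log F(G_n)-n\lambda)/\sqrt n\to\mathcal N(0,\sigma^2)$ in law for every $F$. If $\E Z^2=\infty$, then for no $F$ and no real sequence $(a_n)$ does $(\log F(G_n)-a_n)/\sqrt n$ converge in law to a real random variable.
\end{theorem}

Let $\Phi$ be the standard normal distribution function. The rates are expressed through
\[
\beta_n=\frac1{\sqrt n}+\E\Big[Z^2\min\Big\{1,\frac{|Z|}{\sqrt n}\Big\}\Big],\qquad
\omega_n=\E\min\Big\{1,\frac{W}{\sqrt n}\Big\}.
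\]
Both tend to $0$ under \textbf{A1} and \textbf{A2}.

\begin{theorem}\label{T-upper}
Assume \textbf{A1} and \textbf{A2}. Put $\kappa_n=\beta_n$ if $F$ is the norm or the spectral radius, and $\kappa_n=\beta_n+\omega_n$ if $F$ is a coefficient. There is $C>0$ such that for all $F$, $n\ge1$ and $\varphi\in\mathcal B_\gamma$,
\[
\sup_{y\in\R}\sup_{x\in\Sp}\Big|\E\big[\varphi(X_n^x)\one_{\{\log F(G_n)-n\lambda\le y\sigma\sqrt n\}}\big]-\nu(\varphi)\Phi(y)\Big|\le C\kappa_n\|\varphi\|_\gamma .
\]
\end{theorem}

The next theorem gives the matching lower bounds. Denote
\[
\Delta_n(F)=\sup_{y\in\R}\big|\PP\big(\log F(G_n)-n\lambda\le y\sigma\sqrt n\big)-\Phi(y)\big|.
\]

\begin{theorem}\label{T-lower}
Assume \textbf{A1}, \textbf{A2} and \textbf{A3}. There is $c>0$ such that for all $F$ and $n\ge1$,
\begin{align}
\Delta_n(F)+n^{-1/2}&\ge c\,\beta_n, \label{low1}\\
\max_{i,j}\Delta_n(F_{ij})+n^{-1/2}&\ge c\,(\beta_n+\omega_n). \label{low2}
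\end{align}
\end{theorem}

We say that $F$ \emph{satisfies the Berry--Esseen bound} if $\Delta_n(F)=O(n^{-1/2})$ for some choice of constants $\lambda\in\R$ and $\sigma>0$.

\begin{corollary}\label{C-iff}
Assume \textbf{A1} and \textbf{A3}.
\begin{enumerate}
\item The norm satisfies the Berry--Esseen bound if and only if $\E|Z|^3<\infty$ and $\sigma>0$. The same is true of the spectral radius.
\item All the entries satisfy the Berry--Esseen bound if and only if $\E|Z|^3<\infty$, $\sigma>0$ and $\E W<\infty$. The bound is then uniform over all coefficients.
\end{enumerate}
\end{corollary}

Condition \textbf{A3} cannot be dropped here. By \cite{Ibr}, sums of i.i.d.\ symmetric variables with $\PP(|\xi|>t)=t^{-3}$, $t\ge1$, have the rate $n^{-1/2}$. One can therefore take for $g_1$ the matrix with all entries equal to $e^\xi$.

The condition on $Z$ can often be checked on a single matrix, because the three moments may be shared between its rows and its columns.

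\begin{corollary}\label{C-pq}
Assume \textbf{A1} and $\E|\log\|g_1\||^3<\infty$. Suppose that $\E W_c(g_1)^p<\infty$ and $\E W_r(g_1)^q<\infty$ for some $p,q\ge0$ with $p+q=3$. Then $\E|Z|^3<\infty$. If $\sigma>0$, the norm and the spectral radius satisfy the Berry--Esseen bound, and so do the coefficients when $p,q\ge1$.
\end{corollary}

The choice $(p,q)=(3,0)$ is the condition $\E\log^3N(g_1)<\infty$ of \cite{CDM}. Under this condition, \textbf{A1} and $\sigma>0$, nothing more is needed for the spectral radius. The entries then all have the rate $n^{-1/2}$ if and only if $\log\iota(g_1^{\TT})$ is integrable, which is the case under the hypotheses of \cite[Theorem 2.3]{XGL}. Hence that theorem holds without the factor $\log n$. By Theorem \ref{T-upper}, the bounds of \cite[Theorems 2.1--2.3]{XGL} are also uniform in $x\in\Sp$.

\subsection{Counterexamples}

The following theorem shows that $Z$ cannot be replaced by the logarithmic norm of a shorter product, whatever moment condition is imposed on the latter.

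\begin{theorem}\label{T-example}
For all $d\ge2$ and $p,q>0$ there is a law satisfying \textbf{A1} such that $\log\|G_k\|$ is bounded for each $k\le2^d-2$ and, as $t\to\infty$,
\begin{equation}\label{tails}
\PP(W_c(g_1)>t)\asymp t^{-p},\qquad \PP(W_r(g_1)>t)\asymp t^{-q},\qquad \PP(|Z|>t)\asymp t^{-p-q}.
\end{equation}
If $p+q\le2$, the central limit theorem at scale $\sqrt n$ fails for every $F$. If $p+q>2$, then $\sigma\ge1$, and for the norm and the spectral radius, as $n\to\infty$,
\[
\Delta_n(F)\asymp n^{1-(p+q)/2}\quad\text{if }p+q<3,\qquad
\Delta_n(F)\asymp \frac{\log n}{\sqrt n}\quad\text{if }p+q=3.
\]
If $p+q>3$, the norm and the spectral radius satisfy the Berry--Esseen bound, and all the entries do so if and only if $\min\{p,q\}>1$.
\end{theorem}

In particular, neither the number $3$ in the condition $p+q=3$ nor the number $1$ in the condition $p,q\ge1$ of Corollary \ref{C-pq} can be lowered.

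We turn to moderate deviations. If $\log N(g_1)$ has an exponential moment and $\sigma>0$, then by \cite[Corollary 2.5]{XGL} the sequence in \eqref{mdp} below tends to $-1/(2\sigma^2)$ for all $\alpha\in(1/2,1)$. In view of Corollary \ref{C-iff}, one might expect an exponential moment of $Z$ to be enough for this. It is not.

\begin{proposition}\label{P-mdp}
For $d=2$ there is a law satisfying \textbf{A1}--\textbf{A3} such that $\E\|G_k\|^s<\infty$ for all $k\ge1$ and $s\in\R$, while for every $\alpha\in(2/3,1)$,
\begin{equation}\label{mdp}
\limsup_{n\to\infty}\,n^{1-2\alpha}\log\PP\big(\log\|G_n\|-n\lambda\le-n^\alpha\big)=0.
\end{equation}
\end{proposition}

\section{Proofs of Berry--Esseen bounds}

Condition \textbf{A1} is assumed in this section. The constants $c,C>0$ and $\theta\in(0,1)$ depend only on $\mu$ and $\gamma$, and may change from line to line. We extend $(g_k)$ to an i.i.d.\ sequence indexed by $\mathbb Z$ and put $G_{k,l}=g_l\cdots g_{k+1}$ for $k\le l$. Inequalities between matrices are entrywise. We write $x_0=(1/d,\dots,1/d)$, and $J$ is the matrix with all entries equal to $1$. For non-negative matrices,
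\begin{equation}\label{J}
JgJ=\|g\|J,\qquad \|gJh\|=\|g\|\|h\|,\qquad \iota(g)\|h\|\le\|gh\|\le\|g\|\|h\|.
\end{equation}

For allowable $g$, let $\cc(g)\le1$ be the $\dd$-diameter of $g\cdot\Sp$. We use two inequalities from \cite[Lemmas 5.3 and 10.6]{Hen}, which are recalled in \cite[Section 2]{CDM}:
\begin{equation}\label{contr}
\dd(g\cdot x,g\cdot y)\le\cc(g)\,\dd(x,y),\qquad
\big|\log|gx|-\log|gy|\big|\le2\log\frac1{1-\dd(x,y)}.
\end{equation}
The first one implies $\cc(gh)\le\cc(g)\cc(h)$.

By \textbf{A1} we can fix $\delta>0$ such that $\PP(G_r\in\GG)>0$, where
\[
\GG=\{g\ne0: g\ge\delta\|g\|J\}.
\]
The compact set $K=\{x\in\Sp:\min_ix_i\ge\delta\}$ has diameter at most $\vartheta=(1-\delta^2)/(1+\delta^2)<1$. Every $g\in\GG$ satisfies $g\ge\delta Jg$ and $g\ge\delta gJ$. Hence $g\cdot\Sp\subset K$ and $\cc(g)\le\vartheta$ for $g\in\GG$. Cutting $G_n$ into blocks of length $r$, we get
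\begin{equation}\label{cG}
\E\,\cc(G_n)\le\E\,\cc(G_n)^\gamma\le C\theta^n.
\end{equation}
Define
\begin{align*}
T&=\min\{k\in\{m+r,m+2r,\dots\}: G_{k-r,k}\in\GG\},& A&=G_{0,T},\\
T'&=\min\{k\in\{r,2r,\dots\}: G_{-k,-k+r}\in\GG\},& B&=G_{-T',0},
\end{align*}
and $V=\log\|A\|$. The pairs $(T,A)$ and $(T',B)$ are independent, and $T,T'$ have exponential tails. Moreover $A\cdot\Sp\subset K$, both $\cc(A)$ and $\cc(B)$ are at most $\vartheta$, and
\begin{equation}\label{AB}
\delta JA\le A\le JA,\qquad \delta BJ\le B\le BJ.
\end{equation}

\subsection{Norms of long products}

A long product can be very small only if a subproduct of at most $m$ factors is small. The counting of supports in the proof is the classical argument for zero products; see \cite[Section 1]{Ryz}.

\begin{lemma}\label{L-short}
Let $k\ge2$, let $a_1,\dots,a_k$ be non-negative matrices of norm $1$, and put $\epsilon_0=\|a_k\cdots a_1\|^{1/k}$.
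\begin{enumerate}
\item There are $1\le l\le m$ and $i_1<\dots<i_l$ such that $\|a_{i_l}\cdots a_{i_1}\|\le md^2\epsilon_0$.
\item There are $i<j$ such that $\max\{\iota(a_i^{\TT}),\iota(a_j)\}\le d^2\epsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many choices of indices, so it suffices to prove both statements with $\epsilon_0$ replaced by an arbitrary $\epsilon>\epsilon_0$. Let $b_i$ be obtained from $a_i$ by replacing the entries smaller than $\epsilon$ by $0$. Then $\|a_i-b_i\|\le d^2\epsilon$. A non-zero entry of $b_k\cdots b_1$ would be at least $\epsilon^k>\|a_k\cdots a_1\|$, so $b_k\cdots b_1=0$.

Choose $i_1<\dots<i_l$ with $b_{i_l}\cdots b_{i_1}=0$ and $l$ minimal. For $b,x\ge0$, the support of $bx$ depends only on $b$ and on the support of $x$. The vectors
\[
x_0,\quad b_{i_1}x_0,\quad\dots,\quad b_{i_l}\cdots b_{i_1}x_0
\]
therefore have distinct supports, since otherwise the factors between two equal supports could be deleted. Hence $l+1\le2^d$. Replacing the factors one at a time gives $\|a_{i_l}\cdots a_{i_1}\|\le ld^2\epsilon$, which proves (1).

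If $l=1$, then $d^2\epsilon\ge1$ and (2) is trivial. Let $l\ge2$. The vector $b_{i_1}x_0$ does not have full support, so $b_{i_1}$ has a zero row. By transposition, $b_{i_l}$ has a zero column. Thus (2) holds with $i=i_1$ and $j=i_l$.
\end{proof}

We deduce that $Z$ controls the stopped products.

\begin{lemma}\label{L-mom}
Let $\psi:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\psi(1)\le1$ and $\psi(su)\le s^3\psi(u)$ for $s\ge1$. Write $M_\psi(\xi)=1+\E\psi(|\xi|)$. Then, with $C$ independent of $\psi$,
\begin{align}
M_\psi(\log\|G_k\|)&\le Ck^{m+3}M_\psi(Z),&& k\ge1,\label{m1}\\
M_\psi(\log\|H\|)&\le CM_\psi(Z),&& H\in\{A,B,AB\},\label{m2}\\
M_\psi(Z)&\le CM_\psi(V).\label{m3}
\end{align}
\end{lemma}

\begin{proof}
We have $\psi(u+v)\le8\psi(u)+8\psi(v)$. Consequently, if $|\xi-\xi'|\le C$ on an event of positive probability which is independent of $\xi$, then $M_\psi(\xi)\le CM_\psi(\xi')$. By \eqref{J}, this applies to $(\xi,\xi')=(Z,V)$ with the event $\{G_{m,m+r}\in\GG,\ N(G_{m,m+r})\le C\}$, which proves \eqref{m3}. Using instead the event $\{N(G_{l,m})\le C\}$, we get
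\begin{equation}\label{m4}
M_\psi(\log\|G_l\|)\le CM_\psi(Z),\qquad 1\le l\le m.
\end{equation}

For $I=\{i_1<\dots<i_l\}$ write $g_I=g_{i_l}\cdots g_{i_1}$. Lemma \ref{L-short}(1), applied to the matrices $g_i/\|g_i\|$, gives
\[
\big|\log\|G_k\|\big|\le Ck\Big(1+\max_I\big|\log\|g_I\|\big|\Big).
\]
Here $I$ runs over the non-empty subsets of $\{1,\dots,k\}$ with at most $m$ elements, and there are at most $k^m$ of them. Therefore
\begin{equation}\label{m5}
\psi\big(|\log\|G_k\||\big)\le Ck^3\sum_I\Big(1+\psi\big(|\log\|g_I\||\big)\Big).
\end{equation}
As $g_I$ has the law of $G_{|I|}$, \eqref{m1} follows from \eqref{m4}.

To prove \eqref{m2}, apply \eqref{m5} to the factors of $H$ on the event $\{T=k,T'=k'\}$. This event forces $(k+k'-m)/r-2$ specified disjoint blocks of length $r$ to have products outside $\GG$. At most $m$ of these blocks meet a given set $I$. So, conditionally on $(g_i)_{i\in I}$, the event has probability at most $C\theta^{k+k'}$. It follows that
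\[
\E\psi\big(|\log\|H\||\big)\le C\sum_{k,k'\ge1}(k+k')^{m+3}\theta^{k+k'}M_\psi(Z)\le CM_\psi(Z).\qedhere
\]
\end{proof}

Taking $\psi(u)=u^2$, we see that $\E Z^2<\infty$ if and only if $\E V^2<\infty$. In that case $\log\|B\|$ and $\log\|AB\|$ are also square integrable. Taking $\psi(u)=u^2\min\{u,\sqrt n\}$, we obtain
\begin{equation}\label{betaV}
\beta_n\asymp n^{-1/2}+\E\big[V^2\min\{1,|V|/\sqrt n\}\big].
\end{equation}

\subsection{Expansion of the characteristic function}

Put $\phi_n(t)=\E\|G_n\|^{it}$ and $\chi(v)=e^{iv}-1-iv+v^2/2$. For real $v$ we have $|\chi(v)|\le\min\{v^2,|v|^3\}$ and $|\chi'(v)|\le v^2/2$.

\begin{proposition}\label{P-char}
There are complex functions $w$ and $a$, with $w(t)\to0$ and $a(t)\to1$ as $t\to0$, such that uniformly for $t$ near $0$,
\begin{equation}\label{phi}
\phi_n(t)=a(t)e^{nw(t)}+O(\theta^n).
\end{equation}
They have the following properties.
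\begin{enumerate}
\item If $\operatorname{Re}w(t)\ge-Ct^2$ near $0$, then $\E Z^2<\infty$.
\item If $\E Z^2<\infty$, then $\lambda$ is finite. If moreover $\lambda=0$, there is a real number $\sigma^2$ such that
\begin{equation}\label{w}
w(t)=-\frac{\sigma^2t^2}2+\frac{\E\chi(tV)}{\E T}+O(|t|^3),\qquad a(t)=1+O(|t|).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We divide the proof into five steps.

\emph{Step 1: proof of \eqref{phi}.} On the Banach algebra $\mathcal B_1$, define $P_t\varphi(x)=\E[|g_1x|^{it}\varphi(g_1\cdot x)]$. By \eqref{contr}, \eqref{cG} and $\dd\le1$, we have $\|P_0^n\varphi-\nu(\varphi)\|_1\le C\theta^n\|\varphi\|_1$.

The function $x\mapsto|gx|^{it}-1$ is bounded by $\min\{2,|t|\log N(g)\}$. To estimate its Lipschitz constant, use \eqref{contr} when $\dd(x,y)\le1/2$, and this uniform bound otherwise. Its norm in $\mathcal B_1$ is then at most $C|t|+C\min\{1,|t|\log N(g)\}$. By dominated convergence, $\|P_t-P_0\|\to0$ as $t\to0$.

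A simple dominant eigenvalue persists under perturbations of small norm. The eigenvalue and its spectral projection vary continuously, and the powers of the remaining part decay at a uniform exponential rate \cite[Chapter III]{HH01}. Thus, for $t$ near $0$,
\[
P_t^n\one=e^{nw(t)}h_t+O(\theta^n),\qquad P_th_t=e^{w(t)}h_t,
\]
where $w(t)\to0$ and $h_t\to\one$ in $\mathcal B_1$. Since $\|G_n\|=d|G_nx_0|$, this gives \eqref{phi} with $a(t)=d^{it}h_t(x_0)$.

\emph{Step 2: an equation for $w$.} Fix $b>0$ with $\E e^{2bT}<\infty$, and take $t$ so small that $w=w(t)$ satisfies $|w|\le b/2$. The sequence $e^{-nw}|G_nx|^{it}h_t(X_n^x)$ is a martingale, bounded by $Ce^{bT}$ up to time $T$. With $Y(x)=\log|Ax|$, optional stopping yields
\begin{equation}\label{stop}
h_t(x)=\E\big[e^{-wT+itY(x)}h_t(A\cdot x)\big].
\end{equation}
We read this identity in the Banach algebra $\mathcal L$ of Lipschitz functions on $K$. For $x\in K$ we have $\delta\|A\|\le|Ax|\le\|A\|$. Together with \eqref{contr}, this gives $\|Y-V\|_{\mathcal L}\le C$. Hence, for $|t|\le1$,
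\begin{equation}\label{taylor}
\|e^{itY}-1\|_{\mathcal L}\le C\min\{1,|t|(1+|V|)\},\qquad
\|e^{itY}-1-itY\|_{\mathcal L}\le Ct^2(1+V^2).
\end{equation}
Define operators on $\mathcal L$ by
\[
Q\varphi(x)=\E\varphi(A\cdot x),\qquad R_t\varphi(x)=\E\big[(e^{-wT+itY(x)}-1)\varphi(A\cdot x)\big].
\]
The Markov operator $Q$ contracts Lipschitz constants by the factor $\vartheta$. It has an invariant probability measure $\pi$ on $K$, and $I-Q$ has the bounded inverse $\sum_{k\ge0}Q^k$ on $\{\varphi:\pi(\varphi)=0\}$. Put $u_t=h_t/\pi(h_t)-\one$. Then $\pi(u_t)=0$, $u_t\to0$ in $\mathcal L$, and \eqref{stop} becomes
\begin{equation}\label{poisson}
(I-Q)u_t=R_t(\one+u_t).
\end{equation}

Let $\epsilon(t)=\E[e^{bT}\min\{1,|t|(1+|V|)\}]$, which tends to $0$ with $t$. We have
\[
e^{-wT+itY}-1=(e^{itY}-1)-wT+(e^{-wT}-1+wT)+(e^{-wT}-1)(e^{itY}-1).
\]
The $\mathcal L$-norms of the four terms have expectations $O(\epsilon(t))$, $O(|w|)$, $O(|w|^2)$ and $O(|w|\epsilon(t))$. So $\|R_t\|\le C(|w|+\epsilon(t))$, and by \eqref{poisson} the same bound holds for $\|u_t\|_{\mathcal L}$. Integrating \eqref{poisson} against $\pi$ gives
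\begin{equation}\label{key}
w\,\E T=\pi\big(\E[e^{itY}-1]\big)+\pi(R_tu_t)+O\big(|w|^2+|w|\epsilon(t)\big).
\end{equation}
Since $w\to0$, it follows that $|w|\le C\epsilon(t)$, and therefore
\begin{equation}\label{key2}
w\,\E T=\pi\big(\E[e^{itY}-1]\big)+O\big(\epsilon(t)^2\big).
\end{equation}

\emph{Step 3: proof of (1).} Taking real parts in \eqref{key2}, we get $\pi(\E[1-\cos tY])\le Ct^2+C\epsilon(t)^2$. We average this inequality over $[0,t]$. Since $\epsilon$ is non-decreasing there, $1-u^{-1}\sin u\ge c\min\{1,u^2\}$ and $|Y-V|\le C$, we find
\[
\eta(t):=\E\min\{1,t^2(1+|V|)^2\}\le Ct^2+C\epsilon(t)^2 .
\]
For every $L>0$, the Cauchy--Schwarz inequality on $\{|V|>L\}$ gives
\[
\epsilon(t)^2\le C(1+L)^2t^2+2\,\E\big[e^{2bT}\one_{\{|V|>L\}}\big]\eta(t).
\]
For $L$ large the last term can be absorbed, so $\eta(t)\le Ct^2$. Letting $t\to0$ yields $\E V^2<\infty$, and hence $\E Z^2<\infty$.

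\emph{Step 4: expansion of $w$.} Suppose that $\E Z^2<\infty$. Then $\epsilon(t)=O(|t|)$, and \eqref{key2} reads $w(t)=it\lambda'+O(t^2)$ with $\lambda'=\pi(\E Y)/\E T$. By \eqref{phi}, $\phi_n(s/n)\to e^{is\lambda'}$ for every $s$. As $\log\|g_1\|$ is integrable by \eqref{m4}, the law of large numbers of \cite{FK} applies and $\lambda=\lambda'$.

Let now $\lambda=0$, so that $\pi(\E Y)=0$ and $w=O(t^2)$. By \eqref{taylor}, $R_t=itR'+O(t^2)$ in operator norm, where $R'\varphi(x)=\E[Y(x)\varphi(A\cdot x)]$. Then \eqref{poisson} gives $u_t=itu+O(t^2)$, with the real function $u=(I-Q)^{-1}R'\one$. Substituting in \eqref{key}, we obtain
\[
w\,\E T=-\frac{t^2}2\pi(\E Y^2)-t^2\pi(R'u)+\pi\big(\E\chi(tY)\big)+O(|t|^3).
\]
Since $|\chi(tY)-\chi(tV)|\le C|t|^3(1+V^2)$, the first part of \eqref{w} follows.

\emph{Step 5: estimate of $a$.} On the event $\{T\le n,T'\le n\}$, write $G_{0,n}=MA$ and $G_{-n,0}=BM'$. By \eqref{J} and \eqref{AB},
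\[
\|MA\|\asymp\|M\|\|A\|,\qquad\|BM'\|\asymp\|B\|\|M'\|,\qquad\|MABM'\|\asymp\|M\|\|AB\|\|M'\|.
\]
Thus, on this event,
\[
\log\|G_{-n,n}\|-\log\|G_{0,n}\|-\log\|G_{-n,0}\|=\log\|AB\|-\log\|A\|-\log\|B\|+O(1).
\]
The right-hand side is integrable by Lemma \ref{L-mom}. Hence $|\phi_{2n}(t)-\phi_n(t)^2|\le C|t|+C\theta^n$. Take $n=\lfloor1/|t|\rfloor$, so that $nw(t)\to0$ and $\theta^n=O(|t|)$. Then \eqref{phi} gives $|a(t)-a(t)^2|\le C|t|$. Since $a(t)\to1$, the proof is complete.
\end{proof}

Multiplying all matrices by $e^{-\lambda}$ leaves $W$ unchanged and changes $\beta_n$ by at most a constant factor. For the rest of this section we therefore assume that $\lambda=0$ whenever $\E Z^2<\infty$.

\subsection{Two-sided bound for the matrix norm}

Let $H_n(y)=\PP(\log\|G_n\|\le y\sigma\sqrt n)$.

\begin{proposition}\label{P-norm}
Under \textbf{A1} and \textbf{A2}, $\sup_y|H_n(y)-\Phi(y)|\le C\beta_n$. If \textbf{A3} also holds, then
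\begin{equation}\label{signed}
\sup_{y\in\R}\big(H_n(y)-\Phi(y)\big)\ge c\beta_n-Cn^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Put
\[
\widehat H_n(s)=\phi_n\Big(\frac s{\sigma\sqrt n}\Big),\qquad
z_n(s)=\frac n{\E T}\,\E\chi\Big(\frac{sV}{\sigma\sqrt n}\Big),
\]
and $D_n(s)=\widehat H_n(s)-e^{-s^2/2}(1+z_n(s))$. By \eqref{betaV}, $|z_n(s)|\le C\beta_n(s^2+|s|^3)$.

By dominated convergence, $\E\chi(tV)=o(t^2)$. So \eqref{w} provides $s_1>0$ such that, for $|s|\le s_1\sqrt n$,
\[
nw\Big(\frac s{\sigma\sqrt n}\Big)=-\frac{s^2}2+z,\qquad z=z_n(s)+O\Big(\frac{|s|^3}{\sqrt n}\Big),\qquad |z|\le\frac{s^2}4 .
\]
Using \eqref{phi}, $a(t)=1+O(|t|)$ and $|e^z-1-z|\le|z|^2e^{|z|}$, we get in this range
\[
|D_n(s)|\le C(n^{-1/2}+\beta_n^2)|s|e^{-s^2/8}+C\theta^n .
\]
For $|s|\le n^{-m-4}$ we use instead the bound $|D_n(s)|\le Cn^{m+3}|s|$, which follows from \eqref{m1} with $\psi(u)=u$. Altogether,
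\begin{equation}\label{Dint}
\int_{|s|\le s_1\sqrt n}\frac{|D_n(s)|}{|s|}\,ds\le C(n^{-1/2}+\beta_n^2).
\end{equation}
Esseen's smoothing inequality \cite[Section XVI.3]{Fel} now gives
\[
\sup_y|H_n(y)-\Phi(y)|\le\int_{|s|\le s_1\sqrt n}\frac{|\widehat H_n(s)-e^{-s^2/2}|}{|s|}\,ds+\frac C{\sqrt n}\le C\beta_n .
\]

For the lower bound, we average $H_n-\Phi$ against the density of $\mathcal N(2,1)$. By Fourier inversion,
\[
I_n:=\int_\R(H_n-\Phi)(y)\,\Phi'(2-y)\,dy=\frac1{2\pi}\int_\R\frac{e^{-2is}}{-is}e^{-s^2/2}\big(\widehat H_n(s)-e^{-s^2/2}\big)ds .
\]
We replace the last factor by $e^{-s^2/2}z_n(s)$. The error is controlled by \eqref{Dint} for $|s|\le s_1\sqrt n$, and is exponentially small outside this range. Thus
\[
I_n=\frac n{\E T}\,\E\Psi\Big(\frac{-V}{\sigma\sqrt n}\Big)+O(n^{-1/2}+\beta_n^2),\qquad
\Psi(u)=\frac1{2\pi}\int_\R\frac{e^{-2is}}{-is}e^{-s^2}\chi(-su)\,ds .
\]
We have $\Psi(0)=\Psi'(0)=\Psi''(0)=0$. Moreover $\Psi'''(u)$ is the second derivative of the density of $\mathcal N(0,2)$ at $2+u$:
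\[
\Psi'''(u)=\frac{(2+u)^2-2}{8\sqrt\pi}\,e^{-(2+u)^2/4}.
\]
This function is bounded on $\R$ and strictly positive on $[0,\infty)$. By Taylor's formula with integral remainder, $|\Psi(u)|\le C|u|^3$ on $\R$ and $\Psi(u)\ge c\min\{u^2,u^3\}$ for $u\ge0$. Consequently,
\[
I_n\ge c\,\E\big[V^2\min\{1,|V|/\sqrt n\}\big]-Cn^{-1/2}\E(V^+)^3-C(n^{-1/2}+\beta_n^2).
\]
Now $V^+\le\sum_{k\ge1}\one_{\{T\ge k\}}\log^+\|g_k\|$, and $\{T\ge k\}$ is independent of $g_k$. So $\E(V^+)^3<\infty$ by \textbf{A3} and Minkowski's inequality. From \eqref{betaV} and $\beta_n\to0$ we obtain \eqref{signed} for large $n$, and then for all $n$ by increasing $C$.
\end{proof}

\subsection{Proof of Theorems \ref{T-clt} and \ref{T-upper}}

We compare $F(G_n)$ with the norm of a slightly shorter product by cutting off both ends of $G_n$. Fix $n$, put $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the successive $k\in\{r,2r,\dots\}$ with $G_{n-k,n-k+r}\in\GG$. Put $B_j=G_{n-\tau_j,n-\tau_{j-1}}$. The pairs $(\tau_j-\tau_{j-1},B_j)$ are independent copies of $(T',B)$. By Markov's inequality, the event
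\[
\Omega_j=\{T\le n/4,\ \tau_j\le n/4\}
\]
satisfies $\PP(\Omega_j^c)\le Cj/n$.

On $\Omega_j$ we have $G_n=B_1\cdots B_jM_jA$, where $M_j=G_{T,n-\tau_j}$. By \eqref{AB}, inserting $J$ between consecutive factors of this product multiplies each entry by a number in $[1,\delta^{-j-1}]$. Since $F$ is monotone and homogeneous, \eqref{J} gives on $\Omega_j$
\begin{equation}\label{dec}
\log F(G_n)=\log\|M_j\|+U_j+O(j),\qquad U_j=\log F(B_1JA)+\sum_{l=2}^j\log\|B_l\|,
\end{equation}
where the error is at most $(j+1)\log(1/\delta)$. The matrix $B_1JA$ is strictly positive and has rank one, and
\begin{equation}\label{rank1}
\|B_1JA\|=\|B_1\|\|A\|,\qquad \rho(B_1JA)=\|AB_1\|,\qquad \langle f,B_1JAv\rangle=|B_1^{\TT}f|\,|Av| .
\end{equation}

Let $\mathcal H_j$ be the $\sigma$-algebra generated by $T,A,\tau_j,B_1,\dots,B_j$. Fix $k,k'\le n/4$. The event $\{T=k\}$, and the value of $A$ on it, depend only on $g_1,\dots,g_k$. The event $\{\tau_j=k'\}$, and the values of $B_1,\dots,B_j$ on it, depend only on $g_{n-k'+1},\dots,g_n$. This has two consequences.
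\begin{itemize}
\item[(a)] On $\Omega_j$, the conditional law of $M_j$ given $\mathcal H_j$ is the law of $G_l$, with $l=n-T-\tau_j\in[n/2,n]$.
\item[(b)] To bound from above the expectation over $\Omega_j$ of a non-negative function of $A,B_1,\dots,B_j$, we may treat these matrices as independent.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{T-clt}]
By \eqref{dec} with $j=1$ and by (b), $(\log F(G_n)-\log\|G_n\|)/\sqrt n\to0$ in probability. No moment is used here. It is thus enough to treat the norm.

If $\E Z^2<\infty$, Proposition \ref{P-char}(2) gives $\phi_n(s/\sqrt n)\to e^{-\sigma^2s^2/2}$ for every $s$. This proves the convergence in law and shows that $\sigma^2\ge0$.

Conversely, suppose that $(\log\|G_n\|-a_n)/\sqrt n$ converges in law. Then there is $s_0>0$ such that $|\phi_n(t)|\ge1/2$ for $|t|\le s_0/\sqrt n$ and all large $n$. For small $t\neq0$, take $n=\lfloor s_0^2/t^2\rfloor$ in \eqref{phi}. We get $e^{n\operatorname{Re}w(t)}\ge1/4$, so $\operatorname{Re}w(t)\ge-Ct^2$. By Proposition \ref{P-char}(1), $\E Z^2<\infty$.
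\end{proof}

\begin{proof}[Proof of Theorem \ref{T-upper}]
We first show that
\begin{equation}\label{U}
\E\big[\one_{\Omega_j}\min\{1,|U_j|/\sqrt n\}\big]\le Cj\kappa_n .
\end{equation}
For the norm and the spectral radius, this follows from \eqref{rank1}, (b) and the integrability of $\log\|A\|$, $\log\|B\|$ and $\log\|AB\|$. For a coefficient we use in addition
\[
0\le\log\frac{\|A\|}{|Av|}\le\sum_{k=1}^TW_c(g_k),\qquad
0\le\log\frac{\|B\|}{|B^{\TT}f|}\le\sum_{k=0}^{T'-1}W_r(g_{-k}).
\]
The function $u\mapsto\min\{1,u/\sqrt n\}$ is subadditive on $[0,\infty)$. By Wald's identity, these two terms contribute at most $(\E T+\E T')\omega_n$. This proves \eqref{U}.

Let $\mathcal E=\{\log F(G_n)\le y\sigma\sqrt n\}$. For $l\in[n/2,n]$ we have $\beta_l\le\sqrt2\beta_n$ and, for all real $y$ and $u$,
\[
\Big|\Phi\Big(\frac{y\sigma\sqrt n-u}{\sigma\sqrt l}\Big)-\Phi(y)\Big|\le C\min\Big\{1,\frac{|u|}{\sqrt n}\Big\}+C\,\frac{n-l}n .
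\]
By \eqref{dec}, (a) and Proposition \ref{P-norm}, it follows that on $\Omega_j$,
\[
\big|\PP(\mathcal E\mid\mathcal H_j)-\Phi(y)\big|\le C\Big(\beta_n+\frac j{\sqrt n}+\min\Big\{1,\frac{|U_j|}{\sqrt n}\Big\}+\frac{T+\tau_j}n\Big).
\]
Together with \eqref{U} and $\PP(\Omega_j^c)\le Cj/n$, this yields for every $j\ge1$
\begin{equation}\label{cond}
\E\big|\PP(\mathcal E\mid\mathcal H_j)-\Phi(y)\big|\le Cj\kappa_n .
\end{equation}

It remains to insert the target function. Put $\xi_0=0$ and $\xi_j=\varphi((B_1\cdots B_j)\cdot x_0)$ for $j\ge1$. The difference $\xi_j-\xi_{j-1}$ is $\mathcal H_j$-measurable, and its modulus is at most $\vartheta^{\gamma(j-1)}\|\varphi\|_\gamma$. Hence $\xi_j$ has a limit $\xi_\infty$. Applying \eqref{cond} to each difference, we obtain
\[
\big|\E[\xi_\infty\one_{\mathcal E}]-\Phi(y)\E\xi_\infty\big|\le C\kappa_n\|\varphi\|_\gamma\sum_{j\ge1}j\vartheta^{\gamma(j-1)}\le C\kappa_n\|\varphi\|_\gamma .
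\]
The sets $G_{n-k,n}\cdot\Sp$ decrease as $k$ grows, and their diameters tend to $0$. So $\varphi(G_{n-k,n}\cdot x)\to\xi_\infty$ as $k\to\infty$, uniformly in $x$. Integrating against $\nu$ and taking expectations shows that $\E\xi_\infty=\nu(\varphi)$. The same nesting gives $|\varphi(X_n^x)-\xi_\infty|\le[\varphi]_\gamma\cc(G_n)^\gamma$ for every $x\in\Sp$. By \eqref{cG}, replacing $\xi_\infty$ by $\varphi(X_n^x)$ costs at most $C\theta^n\|\varphi\|_\gamma$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{T-lower} and of the corollaries}

\begin{proof}[Proof of Theorem \ref{T-lower}]
Since $F\le\|\cdot\|$, we have $\PP(\log F(G_n)\le y\sigma\sqrt n)\ge H_n(y)$. So \eqref{low1} follows from the signed bound \eqref{signed}.

It suffices to prove \eqref{low2} for large $n$. Put $M=G_{1,n}$, so that $G_n=Mg_1$, and consider the event
\[
\Omega=\big\{G_{1,r+1}\in\GG,\ \sqrt n/3\le\log\|M\|\le2\sqrt n/3\big\},
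\]
which is independent of $g_1$. When $G_{1,r+1}\in\GG$ and $N(G_{1,r+1})\le C$, we have $\log\|M\|=\log\|G_{r+1,n}\|+O(1)$. Since $\sigma>0$, the central limit theorem gives $\PP(\Omega)\ge c$ for large $n$.

Let $(e_j)$ be the canonical basis. On $\Omega$ we have $M\ge\delta MJ$, and hence
\[
\delta\|M\|\|g_1\|\le\|G_n\|\le\|M\|\|g_1\|,\qquad G_n^{1,j}\le\|M\|\,|g_1e_j| .
\]
Suppose that also $|\log\|g_1\||\le\sqrt n/4$; by \eqref{m4}, this fails with probability $O(1/n)$. Then $0\le\log\|G_n\|\le\sqrt n$ for large $n$. If $j$ is the index of the smallest column sum of $g_1$, the set
\[
\big\{u\in[-\sqrt n,\sqrt n]:\ \log G_n^{1,j}\le u<\log\|G_n\|\big\}
\]
therefore has length at least $\min\{\sqrt n,W_c(g_1)\}-\log(1/\delta)$. Taking expectations, we get
\[
\sum_{j=1}^d\frac1{\sqrt n}\int_{-\sqrt n}^{\sqrt n}\PP\big(\log G_n^{1,j}\le u<\log\|G_n\|\big)\,du\ge c\,\E\min\Big\{1,\frac{W_c(g_1)}{\sqrt n}\Big\}-\frac C{\sqrt n}.
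\]
The integrand equals $\PP(\log G_n^{1,j}\le u)-\PP(\log\|G_n\|\le u)$. By Proposition \ref{P-norm}, it is at most $\Delta_n(F_{1j})+C\beta_n$. Thus
\[
\E\min\{1,W_c(g_1)/\sqrt n\}\le C\max_{i,j}\Delta_n(F_{ij})+C\beta_n .
\]
The law of $g_1^{\TT}$ satisfies the same assumptions, and its products have the laws of the $G_n^{\TT}$. So the same bound holds for $W_r(g_1)$, and hence for $\omega_n$. Combined with \eqref{low1}, this proves \eqref{low2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-iff}]
If some $F$ satisfies the Berry--Esseen bound, then Theorem \ref{T-clt} shows that \textbf{A2} holds, with the same $\lambda$ and $\sigma$. By monotone convergence, $\sqrt n\beta_n\uparrow1+\E|Z|^3$ and $\sqrt n\omega_n\uparrow\E W$. Both statements now follow from Theorems \ref{T-upper} and \ref{T-lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-pq}]
Lemma \ref{L-short}(2), applied to $g_k/\|g_k\|$ for $1\le k\le m$, gives
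\[
0\le\sum_{k=1}^m\log\|g_k\|-Z\le2m\log d+m\max_{i<j\le m}\min\{W_r(g_i),W_c(g_j)\}.
\]
For $i\ne j$, independence yields $\E\min\{W_r(g_i),W_c(g_j)\}^3\le\E W_r(g_1)^q\,\E W_c(g_1)^p<\infty$. Hence $\E|Z|^3<\infty$. If $p,q\ge1$, then also $\E W<\infty$. We conclude by Theorem \ref{T-upper}.
\end{proof}

\section{Proofs for the counterexamples}

In both constructions $g_k=e^{\zeta_k}\tilde g_k$, where the $\zeta_k$ are independent symmetric signs, independent of the i.i.d.\ matrices $\tilde g_k$. Then $|\E\|G_n\|^{it}|\le|\cos t|^n$. Consequently $\sigma\ge1$ as soon as \textbf{A1} holds and $\E Z^2<\infty$.

\subsection{Proof of Theorem \ref{T-example}}

We use a binary counter, as in \cite{Ryz}, arranged so that only two of its matrices fail to be allowable. For $0\le v\le m$, let $S_v\subset\{1,\dots,d\}$ be defined by $v=\sum_{i\in S_v}2^{i-1}$. Thus $S_0$ is empty, $S_m=\{1,\dots,d\}$, and $S_u\subset S_v$ implies $u\le v$. For $1\le v\le m$, let $E_v$ be the matrix whose $j$-th column is the indicator vector of $S_{v-1}$ if $j\in S_v$, and $(1,\dots,1)^{\TT}$ otherwise. Only $E_1$ has a zero column, and only $E_m$ has a zero row.

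Let $x\ge0$ have support $S_u$ with $u\ge1$. The support of $E_vx$ is $S_{v-1}$ if $S_u\subset S_v$, and $S_m$ otherwise. So the index of the support decreases by at most $1$ at each step, and it decreases exactly when $v=u$. Start from $x_0$, whose support has index $m$. We see that every product of fewer than $m$ of the matrices $E_v$ is non-zero, and that the only vanishing product of length $m$ is $E_1E_2\cdots E_m$.

Let $v$ be uniform on $\{1,\dots,m\}$. Independently of $v$, let $L,L'\ge1$ satisfy $\PP(L>t)=t^{-p}$ and $\PP(L'>t)=t^{-q}$ for $t\ge1$. Define
\[
\tilde g_1=\begin{cases}E_1+e^{-L}J&\text{if }v=1,\\ E_v&\text{if }1<v<m,\\ E_m+e^{-L'}J&\text{if }v=m.\end{cases}
\]
This matrix is allowable, and it is strictly positive when $v=1$, so \textbf{A1} holds. We have $W_c(g_1)=L\one_{\{v=1\}}+O(1)$ and $W_r(g_1)=L'\one_{\{v=m\}}+O(1)$. This gives the first two relations in \eqref{tails}.

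The norms $\|g_k\|$ are bounded, and a non-zero product of the integer matrices $E_v$ has norm at least $1$. Hence $\log\|G_k\|$ is bounded for $k<m$. For the same reason, $Z$ is bounded outside the event that the first $m$ labels are $m,m-1,\dots,1$, in this order. This event has probability $m^{-m}$. On it, with $L$ and $L'$ independent,
\[
\|G_m\|\asymp\big\|(E_1+e^{-L}J)E_2\cdots E_{m-1}(E_m+e^{-L'}J)\big\|\asymp e^{-L}+e^{-L'},
\]
because $E_1\cdots E_m=0$ while $E_2\cdots E_m$ and $E_1\cdots E_{m-1}$ are non-zero. So $Z=-\min\{L,L'\}+O(1)$ on this event, which proves the last relation in \eqref{tails}.

If $p+q\le2$, then $\E Z^2=\infty$ and Theorem \ref{T-clt} applies. If $p+q>2$, then \textbf{A2} and \textbf{A3} hold. Integrating the tail of $Z$, we find that $\beta_n$ has order $n^{1-(p+q)/2}$, $n^{-1/2}\log n$ or $n^{-1/2}$, according as $p+q$ is less than, equal to or greater than $3$. Finally, $\E W<\infty$ if and only if $\min\{p,q\}>1$. The remaining assertions follow from Theorems \ref{T-upper} and \ref{T-lower} and Corollary \ref{C-iff}. \qed

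\subsection{Proof of Proposition \ref{P-mdp}}

Let $s_1=4$ and $s_{i+1}=\lceil\exp(s_i^3)\rceil$, and put
\[
a_i=\begin{pmatrix}e^{-s_i^2}&e^{-s_i^2}\\1&1\end{pmatrix},\qquad
b_i=\begin{pmatrix}1&0\\0&e^{-s_i}\end{pmatrix}.
\]
Let $\tilde g_1$ equal $a_i$ with probability $s_i^{-s_i}$ and $b_i$ with probability $1/s_i$, for each $i\ge1$. With the remaining probability, which is positive, let $\tilde g_1=J$. Conditions \textbf{A1} and \textbf{A3} hold, and each $\|G_k\|$ is bounded above.

We first check the negative moments. Put $u_l=-\log\tilde g_l^{1,1}$ and $v_l=-\log\tilde g_l^{2,2}$. These variables are non-negative, and for a given $l$ at most one of them is non-zero. If $s_i\le t<s_i^2$, then
\[
\PP(v_1>t)\le2/s_{i+1}\le2e^{-t^{3/2}}\le2t^{-t}.
\]
If $s_i^2\le t<s_{i+1}$, then $\PP(u_1>t)\le2s_{i+1}^{-s_{i+1}}\le2t^{-t}$. Looking at the diagonal entries of $G_k$, we have
\[
\log\|G_k\|\ge-k-\min\Big\{\sum_{l\le k}u_l,\ \sum_{l\le k}v_l\Big\}.
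\]
Hence, for $t\ge4$,
\[
\PP\big(\log\|G_k\|<-k-kt\big)\le k^2\,\PP(u_1>t)\,\PP(v_1>t)\le2k^2t^{-t}.
\]
So $\E\|G_k\|^s<\infty$ for all real $s$, and \textbf{A2} holds.

Now fix $\alpha\in(2/3,1)$, and put $s=s_i$ and $n=\lfloor(s^2/2)^{1/\alpha}\rfloor$ with $i$ large. With probability $s^{-2s}$, we have $\tilde g_1=a_i$ and $\tilde g_2=\dots=\tilde g_{s+1}=b_i$. Since $b_i^sa_i=e^{-s^2}J$, on this event $\log\|G_{s+1}\|=-s^2+O(s)$. Independently, $\log\|G_{s+1,n}\|\le(n-s-1)\lambda$ with probability at least $1/3$, by Theorem \ref{T-clt}. When both events occur, $\log\|G_n\|-n\lambda\le-s^2+O(s)\le-n^\alpha$. Therefore, along this sequence of values of $n$,
\[
0\ge\log\PP\big(\log\|G_n\|-n\lambda\le-n^\alpha\big)\ge-2s\log s-\log3\ge-Cn^{\alpha/2}\log n .
\]
As $\alpha/2<2\alpha-1$, this proves \eqref{mdp}. \qed

\end{document}
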